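# Additive Splitting Bounds for Labeling a Pool with Disjunctions

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

An active learner receives a pool of $m$ unlabeled examples and pays for each label it requests. We ask how many labels it needs to deduce all the others when the target is a monotone disjunction on $n$ variables, possibly subject to a compatibility condition such as co-training. If the pool has splitting index $\rho$, Dasgupta's theory [5] places the answer between $\Omega(1/\rho)$ and $(d/\rho)\,\mathrm{polylog}\,m$, where $d\le n$ is the VC dimension. These bounds differ by a factor of $d$, and the upper bound comes from an inefficient learner. Chen [4] asked for the splitting index of disjunctions under co-training. He also suggested that a time-efficient learner might not exist there, since approximately counting consistent disjunctions is NP-hard.

We address these questions for every class of disjunctions that is closed under union. This includes unrestricted, two-sided and co-trained disjunctions.

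In section 3, we determine $\rho$ within a factor of two. In section 4, we give deterministic learners that use $n+\rho^{-1}\ln m+1$ labels and $O((d/\rho)\log m\log n)$ labels. They run in polynomial time whenever closures can be computed efficiently, as they can in all three examples. In section 5, we show that with randomness and unbounded computation, $n^{o(1)}/\rho$ expected labels suffice on every pool with $\log m=n^{o(1)}$. On such pools the splitting index alone nearly determines the label complexity, which is false for general classes. In section 6, we show that learners who see the class only through polynomially many closure computations can need nearly $1/\rho^2$ labels.

All results concern the realizable case and exact recovery of the pool's labels. Accordingly, $\rho$ is the index that holds on the pool at all scales.

## 2 Preliminaries

Assume $m,n\ge2$. We write $\log$ for the binary logarithm.

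### 2.1 Splitting Index of a Pool

We identify both examples and monotone disjunctions with subsets of $[n]$. An example $x$ is *negative* for $h$ if $x\cap h=\emptyset$, and *positive* otherwise. Fix a pool $X$ of $m$ examples and a class $\mathcal H$ that labels it in at least two ways. A labeling is recorded by its negative set
$$Z(h)=\{x\in X:x\cap h=\emptyset\}.$$
The target's negative set is $Z^*$.

An *edge* is a pair of distinct labelings. Following [5], a point $x$ *$\rho$-splits* a set $Q$ of edges if, for each of its two labels, at most $(1-\rho)|Q|$ edges have both endpoints giving $x$ that label.

**Definition 1.** *The* splitting index $\rho$ *of the pool is the largest number such that every nonempty set of edges is $\rho$-split by some $x\in X$.*

In Dasgupta's notation, this is the largest $\rho$ for which $\mathcal H$ is $(\rho,\epsilon,1/m)$-splittable for all $\epsilon>0$ under the uniform distribution on $X$.

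Let $\mathrm{OPT}$ be the least worst-case expected number of labels used by a randomized learner that outputs $Z^*$ with probability at least $2/3$ for every target. This learner knows $X$ and $\mathcal H$ and has unlimited time. The learners we construct never err.

### 2.2 Union-Closed Compatibility Notions

In the model of Balcan and Blum [1], the learner may discard hypotheses that are incompatible with the unlabeled data. We take $\mathcal H$ to be the class that remains.

**Definition 2.** *$\mathcal H$ is* union-closed *if $\emptyset\in\mathcal H$ and $h\cup h'\in\mathcal H$ for all $h,h'\in\mathcal H$.*

We assume this throughout, except in Example 4. Since $Z(h\cup h')=Z(h)\cap Z(h')$, the negative sets are closed under intersection and include $X$. Call them *closed*, and let $\mathrm{cl}(S)$ be the least closed set containing $S\subseteq X$.

Write $\mathrm{var}(S)$ for the set of variables appearing in examples of $S$. Then $\mathrm{cl}(S)=Z(h)$, where $h$ is the largest member of $\mathcal H$ inside $g=[n]\setminus\mathrm{var}(S)$.

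**Example 1.** For unrestricted disjunctions, $h=g$. For two-sided disjunctions, every example must be contained in the hypothesis or disjoint from it. This condition is preserved by unions. We obtain $h$ by repeatedly deleting from $g$ the variables of any example that violates it.

**Example 2.** In co-training [2], an example has two views $x_1,x_2\subseteq[n]$, and a compatible hypothesis meets both or neither. Using disjoint variables for the views allows a separate disjunction on each. We regard the example as the set $x_1\cup x_2$, which has the same label. Compatibility is again preserved by unions.

If exactly one view of an example meets $g$, then every compatible subset of $g$ avoids that view, so its variables can be deleted. Repeating this finds $h$ in polynomial time. No independence between the views is needed.

**Example 3.** Every intersection-closed family of subsets of an $m$-point domain that contains the whole domain arises in this way. Take $n=m$, use the singletons as examples, and let $\mathcal H$ consist of the complements of the family's members.

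**Definition 3.** *A* cover *of a closed set $W$ is an inclusion-minimal closed set strictly containing $W$. The* branching number $\Delta$ *is the largest number of covers of any closed set.*

Write $W+x$ for $W\cup\{x\}$. We will use the following facts.

- Every closed set strictly containing $W$ contains a cover of $W$.
- Two distinct covers of $W$ intersect in $W$.
- If $C$ covers $W$ and $y\in C\setminus W$, then $C=\mathrm{cl}(W+y)$. We call $y$ a *representative* of $C$. When $W\subseteq Z^*$, its label tells us whether $C\subseteq Z^*$.
- If $W\subsetneq Z$ are closed, then $\mathrm{var}(W)\subsetneq\mathrm{var}(Z)$, because $W$ contains every example whose variables all lie in $\mathrm{var}(W)$.

## 3 Splitting Index of Union-Closed Classes

We first compute the index, which in particular handles co-training on an arbitrary pool.

**Theorem 1.** *For every pool and every union-closed class,*
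$$\frac1{2\Delta}\le\rho\le\frac1\Delta\qquad\text{and}\qquad \mathrm{OPT}\ge\frac\Delta3.$$

*Proof.* A *basis* of $S$ is an inclusion-minimal subset with the same closure as $S$. The first bound in the next lemma is standard for intersection-closed classes [9].

**Lemma 1.** *Every basis has at most $d$ points, where $d$ is the VC dimension of $\mathcal H$ on $X$. Moreover, $d\le\Delta$.*

*Proof.* No point of a basis $T$ lies in the closure of the others. Hence $\mathrm{cl}(T')\cap T=T'$ for all $T'\subseteq T$, and $T$ is shattered.

Now let $x_1,\dots,x_d$ be shattered. Choose closed sets $Z_i$ containing all these points except $x_i$, and put $W=\bigcap_iZ_i$. The closed set $\bigcap_{j\ne i}Z_j$ strictly contains $W$, so it contains a cover $C_i$ of $W$. We have $C_i\not\subseteq Z_i$, since otherwise $C_i\subseteq W$. On the other hand, $C_j\subseteq Z_i$ for $j\ne i$. The $d$ covers are therefore distinct. □

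Take $W$ with covers $C_1,\dots,C_\Delta$, and consider the edges $(W,C_i)$. The sets $C_i\setminus W$ are disjoint. Labeling any point according to $W$ thus removes at most one edge, so $\rho\le1/\Delta$.

Similarly, a learner behaves identically on the targets $W$ and $C_i$ until it queries a point of $C_i\setminus W$. On target $W$, it must therefore query that set with probability at least $1/3$. Summing over $i$ gives $\mathrm{OPT}\ge\Delta/3$.

For the remaining inequality we use a majority labeling, as in [8]. Suppose that no point $1/(2\Delta)$-splits a nonempty set $Q$ of edges. Then every point has a *usual label*, which both endpoints give it in more than a $1-1/(2\Delta)$ fraction of the edges.

Let $S$ be the set of points whose usual label is negative, and let $W=\mathrm{cl}(S)$. Choose a basis of $S$ and one representative of each cover of $W$. These are at most $2\Delta$ points, and the representatives have usual label positive. By a union bound, some edge has both endpoints giving all these points their usual labels. Both endpoints then contain $W$ and contain no cover of $W$. So both equal $W$, a contradiction. □

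The use of covers to bound the number of queries from below is due to Bshouty, Drachsler-Cohen, Vechev and Yahav [3]. Their learner for disjunctions of predicates moves from a hypothesis to one of its covers, paying up to $\Delta$ queries for each of up to $n$ moves. We next replace this product by a sum.

## 4 Time-Efficient Learners

**Theorem 2.** *For every pool and every union-closed class, there are deterministic learners that find $Z^*$ using, respectively, at most*

1. *$n+\Delta\ln m+1$ labels;*
2. *$d\lceil\log(n+1)\rceil(\Delta\ln m+2)$ labels.*

*Both run in time polynomial in $n$ and $m$ given a procedure for $\mathrm{cl}$. Neither needs to know $d$ or $\Delta$.*

*Proof.* The first learner maintains a closed set $W\subseteq Z^*$ and a set $U\subseteq X\setminus W$. All points outside $W\cup U$ are known to be positive. Initially $W=\mathrm{cl}(\emptyset)$ and $U=X\setminus W$.

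Define the *load* of a cover $C$ of $W$ to be
$$U_C=\{x\in U:C\subseteq\mathrm{cl}(W+x)\}.$$
While $U$ is nonempty, choose a cover $C$ of largest load and query a representative.

- If the answer is negative, replace $W$ by $C$ and $U$ by $U\setminus C$.
- If the answer is positive, replace $U$ by $U\setminus U_C$.

The second update is valid: a negative $x\in U_C$ would give $C\subseteq\mathrm{cl}(W+x)\subseteq Z^*$. Thus $W=Z^*$ when $U$ becomes empty. The covers are the minimal sets among the $\mathrm{cl}(W+x)$ for $x\notin W$, so each step takes polynomial time.

Every negative answer enlarges $\mathrm{var}(W)$, so there are at most $n$ such answers. Every point of $U$ belongs to some load, so a positive answer removes at least $|U|/\Delta$ points. The set $U$ never grows. Just before the $j$th positive answer we therefore have
$$1\le|U|\le m\,e^{-(j-1)/\Delta}.$$
This gives $j\le\Delta\ln m+1$ and proves the first bound.

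The second learner skips over runs of negative answers. From the current state, it simulates the first learner under the assumption that every further answer is negative. Without using any labels, this produces a chain
$$W=W_0\subsetneq W_1\subsetneq\cdots\subsetneq W_\ell,\qquad \ell\le n.$$
We can test whether $W_i\subseteq Z^*$ by querying a basis of $W_i$. A basis is found by greedy deletion and has at most $d$ points. Binary search thus finds the last $i$ with $W_i\subseteq Z^*$ using at most $d\lceil\log(n+1)\rceil$ labels.

If $i=\ell$, we are done. Otherwise we know that the first learner would receive $i$ negative answers and then a positive one. We update its state accordingly and repeat. There are at most $\Delta\ln m+2$ rounds. □

When the closed sets form a tree with a top element added, the choice of cover is the heavy-child rule of Sleator and Tarjan [10]. Loads count examples, so we never need to count or sample hypotheses. In comparison, the efficient splitting algorithm of Tosh and Dasgupta [11] assumes a sampler for the version space.

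Alternating the two learners and applying Theorem 1 gives the following.

**Corollary 1.** *For unrestricted, two-sided or co-trained monotone disjunctions, every realizable pool can be labeled in deterministic polynomial time with*
$$O\bigl(\min\{\,n+\mathrm{OPT}\log m,\ \ \mathrm{OPT}^2\log m\log n\,\}\bigr)$$
*labels.*

If the pool consists of $m\ge\epsilon^{-1}(n\ln2+\ln(1/\delta))$ independent examples, the usual Occam bound shows that a disjunction consistent with the recovered labels has error at most $\epsilon$ with probability at least $1-\delta$.

**Remark 1.** Suppose instead that $X$ is the support of a known distribution. We can measure loads by probability and stop when $U$ has probability at most $\epsilon$. The same proof gives error at most $\epsilon$ with $n+\rho^{-1}\ln(1/\epsilon)+1$ labels.

## 5 Approaching the Splitting Lower Bound

A strong compatibility notion can make $\Delta$ much smaller than $n$, and both bounds of Theorem 2 can then be far above $\Delta$. We now give a bound that is nearly linear in $\Delta$. Put $L=\lceil\log 2m\rceil$.

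**Theorem 3.** *For every pool, every union-closed class and every integer $r\ge1$, there is a randomized, computationally unbounded learner that always finds $Z^*$ and, for every target, uses at most*
$$\Delta\,n^{1/r}(6L)^{2r}$$
*labels in expectation.*

*Proof.* We first treat a target drawn from a known prior. The idea is to intersect the target with several independent draws from its posterior. Any cover of the intersection must stick out of one of these sets, and by symmetry it is as likely to stick out of the target as out of any other. Finding the intersection will be a smaller instance of the same problem.

A *task of size at most $s$* consists of closed sets $W\subseteq Y$ with $|\mathrm{var}(Y)\setminus\mathrm{var}(W)|\le s$, together with a prior on closed sets $Z$ satisfying $W\subseteq Z\subseteq Y$. The goal is to identify $Z$ with probability one by querying points of $Y$. Let $F(s)$ be the supremum, over these tasks, of the optimal expected number of queries.

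The first learner of Theorem 2, started at $W$ with $U=Y\setminus W$, stays inside $Y$ and receives at most $s$ negative answers. Hence
$$F(s)\le s+\Delta L.\tag{1}$$

**Lemma 2.** *For all $s\ge1$ and $B\ge1$,*
$$F(s)\le16B\Delta+8L^2\bigl(F(s/B)+\Delta\bigr).$$

*Proof.* Maintain a closed set $W\subseteq Z$ and a set $U$ of undecided points as before, starting from $U=Y\setminus W$. While $U$ is nonempty, compute the posterior of $Z$ given the entire history, and put
$$A=\{x\in Y:\Pr(x\in Z)\ge1/2\},\qquad V=\mathrm{var}(A)\setminus\mathrm{var}(W).$$
Then take one of the following two steps. Probabilities within a step are conditional on the history at its start.

*Sampling step, taken if $|V|>s/B$.* For each $v\in V$, fix an example $x_v\in A$ containing $v$. Draw $v_1,\dots,v_{4\Delta}$ independently and uniformly from $V$, and query the corresponding examples. Replace $W$ by the closure of $W$ and the negative examples found, and remove the new $W$ from $U$.

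To analyze this step, draw one more independent variable $v_0$, and fix $Z$. Call an index $i\in\{0,\dots,4\Delta\}$ *essential* if $x_{v_i}$ is negative and lies outside the closure of the negative examples at the other indices. Essential indices give distinct points, which belong to every basis of the negative examples drawn. So at most $\Delta$ indices are essential. By symmetry, index $0$ is essential with probability less than $1/4$.

Averaging over $Z$, the example $x_{v_0}$ is negative with probability at least $1/2$. It therefore belongs to the new $W$ with probability at least $1/4$. Thus $\mathrm{var}(W)$ gains at least $|V|/4>s/(4B)$ variables in expectation. It can gain at most $s$ variables over the whole task, so the expected number of sampling steps is at most $4B$. Their total expected cost is at most $16B\Delta$.

*Intersection step, taken if $|V|\le s/B$.* Put $k=4L-1$. Draw $Z_1,\dots,Z_k$ independently from the posterior, and let $Y'=Z_1\cap\dots\cap Z_k$. If $Y'\not\subseteq A$, end the step without any queries. Since $m\le2^{L-1}$, this has probability at most
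$$m2^{-k}\le2^{-3L}\le\frac1{8L}.\tag{2}$$

Otherwise $W\subseteq Y'$ and $\mathrm{var}(Y')\setminus\mathrm{var}(W)\subseteq V$. Finding $M=Z\cap Y'$ is then a task of size at most $s/B$, because $M$ and $Z$ agree on $Y'$. Solve it at expected cost at most $F(s/B)$.

Next, query a representative of each cover of $M$ inside $Y$, at cost at most $\Delta$. Replace $W$ by $M$. Remove from $U$ all points of $M$, and all points $x$ for which $\mathrm{cl}(M+x)$ contains a cover with a positive representative. As in Theorem 2, the latter points are positive.

We claim that each $x\in U$ is removed with probability at least $1/(8L)$. Set $Z_0=Z$ and define $M=\bigcap_{i=0}^kZ_i$, whether or not the step ends early. If $x\notin M$, choose a cover $C(M,x)\subseteq\mathrm{cl}(M+x)$ by a fixed rule depending only on $M$ and $x$. Define
$$J=\begin{cases}\{0,\dots,k\}&\text{if }x\in M,\\ \{i:C(M,x)\not\subseteq Z_i\}&\text{if }x\notin M.\end{cases}$$
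The set $J$ is never empty, since a cover of $M$ cannot lie in every $Z_i$. The sets $Z_0,\dots,Z_k$ are independent and identically distributed, and $M$ is symmetric in them. Consequently
$$\Pr(0\in J)\ge\frac1{k+1}=\frac1{4L}.$$
If $0\in J$ and the step does not end early, then $x$ is removed. Subtracting (2) proves the claim.

It follows that more than $j$ intersection steps occur with probability at most $\min\{1,m(1-1/(8L))^j\}$. The second expression is at most $1$ when $j=8L(L-1)$. Summing over $j\ge0$, the expected number of intersection steps is at most $8L(L-1)+8L=8L^2$. Each has conditional expected cost at most $F(s/B)+\Delta$, which proves the lemma. □

Take $B=n^{1/r}$ and put $G_j=B\Delta(32L^2)^j$. By (1), $F(B)\le G_1$. If $F(B^j)\le G_j$, then Lemma 2 gives
$$F(B^{j+1})\le24L^2B\Delta+8L^2G_j\le G_{j+1}.$$
Hence $F(n)\le G_r\le\Delta n^{1/r}(6L)^{2r}$.

Apply this with $W=\mathrm{cl}(\emptyset)$ and $Y=X$. For every prior of full support, fixing the learner's randomness gives a decision tree that identifies every closed set and has expected cost at most $G_r$. There are finitely many trees without repeated queries, so by continuity such a tree exists for every prior. The minimax theorem now gives a distribution over these trees with expected cost at most $G_r$ on every target. □

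Taking $r=\lceil\sqrt{\log n/\log 6L}\,\rceil$ bounds the factor multiplying $\Delta$ by
$$(6L)^2\,2^{3\sqrt{\log n\,\log 6L}}.$$

**Corollary 2.** *For union-closed classes on pools with $\log m=n^{o(1)}$,*
$$\frac1{6\rho}\le\mathrm{OPT}\le\frac{n^{o(1)}}\rho.$$

The *teaching dimension* of a class is the least $t$ such that every member can be singled out by $t$ labeled points. It is at least $\Delta$, since a teaching set for $W$ meets $C\setminus W$ for every cover $C$. Example 3 therefore gives a consequence that does not mention disjunctions.

**Corollary 3.** *Every intersection-closed class on $m$ points that contains the whole domain and has teaching dimension $t$ can be learned exactly, with unbounded computation, using $t\,m^{o(1)}$ expected membership queries.*

The next example shows that Corollary 2 has no analogue for general classes, even on small pools.

**Example 4.** Let the pool be $[k]^3$. For each $(j_1,\dots,j_k)\in[k]^k$, include the hypothesis that is positive exactly on the points $(i,j_{i-1},j_i)$, where $j_0=1$.

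Given any labeling of the pool, follow its positive points starting from $j_0$. We either find $k$ points that specify one hypothesis, or find fewer than $k$ points followed by an entirely negative row $\{(i,j_{i-1},j):j\in[k]\}$. In both cases, at most one hypothesis agrees with the labeling on these at most $2k$ points. The majority argument of Theorem 1 gives $\rho\ge1/(2k)$.

Now choose the target uniformly and reveal $j_i$ for all even $i$. Each query tests at most one possible value of one remaining index. A learner that never errs must solve $\lceil k/2\rceil$ independent searches among $k$ values, so it needs $\Omega(k^2)$ expected labels.

## 6 A Lower Bound for Closure-Based Learners

The learners of Theorem 2 access $\mathcal H$ only by computing closures. We show that polynomially many such computations cannot yield the bound of Theorem 3. In this model, the bound $\Delta^2\,\mathrm{polylog}(mn)$ from Theorem 2 is optimal up to logarithmic factors.

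**Theorem 4.** *Fix $c\ge1$, and let $K$ be a sufficiently large multiple of $4$. Consider a randomized learner that is given the pool of $m=n=K^5$ singletons, accesses the class only through at most $K^c$ calls to $\mathrm{cl}$, and outputs $Z^*$ with probability at least $2/3$ whenever $\Delta\le2K$. On some union-closed class with $\Delta\le2K$ and some target, it uses $\Omega_c(K^2/\log^2K)$ labels in expectation.*

*Proof.* By Example 3, it suffices to construct the closed sets. We build them in stages, each of which is concealed until the learner has paid for the previous one. Put
$$b=\lceil\log m\rceil,\qquad p=\frac{4(c+2)\ln K}{K},\qquad R=\left\lfloor\frac1{100bp}\right\rfloor=\Theta_c\!\left(\frac K{\log^2K}\right).$$
Start with $X_1=X$. For $r=1,\dots,R$, abandon the construction if $|X_r|<m/2$, and otherwise do the following.

1. Choose a uniformly random $K$-point set $S_r\subseteq X_r$.
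2. Give each $y\in X_r\setminus S_r$ a *support* $\beta_r(y)$, formed by $b$ independent uniform draws from $S_r$.
3. Put each point of $S_r$ into a set $H_r$ independently with probability $p$.
4. Let $X_{r+1}=\{y\in X_r\setminus S_r:\beta_r(y)\cap H_r=\emptyset\}$.

Write $N_r=\bigcup_{i\le r}(S_i\setminus H_i)$, with $N_0=\emptyset$. A *set of level $r$* is a set $N_{r-1}\cup P\cup E$, where
$$P\subseteq S_r,\qquad |P|\le K/2,\qquad E\subseteq\{y\in X_r\setminus S_r:\beta_r(y)\subseteq P\}.$$
The closed sets are $X$ and all sets of levels $1,\dots,R$. The target is $N_{R-1}$, which has level $R$.

Call the outcome *good* if it is not abandoned, every $|H_r|<K/2$, and every $P\subseteq S_r$ with $|P|\le K/2$ contains the supports of fewer than $K$ points.

**Lemma 3.** *The outcome is good with probability at least $0.9$. In that case, the family is closed under intersection and $\Delta\le2K$.*

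*Proof.* The sets $S_r$ use at most $RK\le m/4$ points. The expected number of points lost because a support meets some $H_r$ is at most $mRbp\le m/100$. By Markov's inequality, the construction is abandoned with probability at most $0.04$. Also by Markov's inequality, some $|H_r|\ge K/2$ with probability at most $2pR\le0.02$. A support lies in a fixed $P$ of size at most $K/2$ with probability at most $2^{-b}\le1/m$. The last condition therefore fails with probability at most $R2^K/K!=o(1)$.

Fix a good outcome. The intersection of two sets of level $r$ has level $r$. Any set $Z$ of higher level satisfies
$$N_r\subseteq Z\subseteq N_r\cup X_{r+1}.\tag{3}$$
Its intersection with $W=N_{r-1}\cup P\cup E$ is $N_{r-1}\cup(P\setminus H_r)\cup(E\cap Z)$. Supports of points in $E\cap Z$ avoid $H_r$, so this intersection also has level $r$. Note too that $Z\not\subseteq W$, since $Z$ contains more than half of $S_r$.

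Every cover of $W$ is $\mathrm{cl}(W+y)$ for some $y\notin W$. There are at most $K$ choices of $y$ in $S_r$, and fewer than $K$ choices whose support lies in $P$. For any other $y\in X_r$, the set $\mathrm{cl}(W+y)$ contains $\beta_r(y)$, by the definition of level $r$ and by (3). If it is a cover, it then has a representative in $S_r$ and has already been counted. Finally, $y\notin X_r$ gives $\mathrm{cl}(W+y)=X$. There are at most $2K$ covers in all. □

Fix the learner's random bits, and cut it off before it makes $(R-1)K/4$ label queries. Divide its run into epochs, each ending after $K/4$ label queries. Treat its output as one additional closure call.

We compare the real run with a simulated one. In epoch $r\le R-1$, the simulation labels a point negative exactly when it lies in $N_r$. It answers a closure call using only $X$ and the sets of level at most $r$. These answers depend only on the earlier stages, on $S_r$ and its supports, and on which points queried in epoch $r$ belong to $H_r$. On a good outcome, the two runs can first differ in only two ways.

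*A label query in epoch $r$ hits a later set $S_i$.* Conditional on the preceding stages, $S_i$ contains any given point with probability at most $2K/m$. Over all queries and all later stages, this event has probability at most $RK\cdot2RK/m=o(1)$.

*A closure call $T$ in epoch $r$ lies in a set of higher level, but in no set of level at most $r$.* These are the only closure calls that can be answered incorrectly, since a closed subset of a set of level at most $r$ also has level at most $r$. Put
$$P(T)=(T\cap S_r)\ \cup\bigcup_{y\in T\cap(X_r\setminus S_r)}\beta_r(y).$$
By (3), $T\subseteq N_{r-1}\cup X_r$ and $P(T)\cap H_r=\emptyset$. Moreover $|P(T)|>K/2$, since otherwise $T$ would lie in a set of level $r$.

In the simulation, a set $P(T)$ of this size contains at least $K/4$ points whose membership in $H_r$ has not been examined. They all avoid $H_r$ with conditional probability at most
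$$(1-p)^{K/4}\le K^{-c-2}.$$
Over at most $K^c+1$ calls, the total probability is again $o(1)$.

On a good outcome, the correct output $N_{R-1}$ is itself a call of this second kind. So the probability that the outcome is good and the learner succeeds before the cutoff is $o(1)$, uniformly over its random bits. By Lemma 3 and averaging, there is a fixed good outcome on which it succeeds before the cutoff with probability $o(1)$. On that instance it makes at least $(R-1)K/4$ queries with probability at least $2/3-o(1)$. □

By Theorem 3, these same instances have $\mathrm{OPT}\le K^{1+o(1)}$. Hiding a hypothesis from an oracle is also the method behind recent lower bounds of Dughmi and Pour [6] for distribution-fixed learning. Wu [12] proves a related oracle lower bound for transductive online learning.

## 7 Discussion

We have shown that closure under union is enough to compute the splitting index of a pool within a factor of two, and to remove almost all of the dimension factor from Dasgupta's bound when $\log m=n^{o(1)}$. For co-training, it also gives polynomial-time learners despite the counting obstacle raised in [4]. The closest earlier result that we know is the $n\cdot\mathrm{OPT}$ guarantee of [3], stated there against the deterministic optimum. The leave-one-out estimate in the sampling step is standard [7, 9]. As far as we know, the additive bound and the intersection step are new.

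Several questions remain. The learner of Theorem 3 is not efficient, and Theorem 4 only restricts learners that treat closure as a black box. We do not know whether a polynomial-time learner that inspects the variables and views of the examples can achieve $\mathrm{OPT}\cdot n^{o(1)}$ labels, even for unrestricted disjunctions on pools of polynomial size. We also do not know whether the factor in Theorem 3 can be made polylogarithmic, or whether its randomness is necessary.

Finally, our bounds use splittability at all scales. A class may have a much larger index when only edges longer than some $\epsilon$ are considered, and our results give no bound in terms of that larger index.
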